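# Bottom-up can beat all polynomials of nearly linear degree in hierarchical community detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds against low-degree polynomials are a standard form of evidence that a community detection problem is computationally hard. We show that this evidence can be wrong by an almost exponential margin when the communities are hierarchical. For every $\varepsilon>0$, we give an assortative binary tree stochastic block model on $N$ nodes, of logarithmic depth, with two properties. A polynomial-time flat clustering followed by average-linkage recovers the whole hierarchy exactly. Yet every polynomial of degree at most $N^{1-\varepsilon}$ in the adjacency matrix has vanishing correlation with the top split. With all link probabilities in $[1/4,1/2]$, the same holds with degree $N^{1/2-\varepsilon}$ and a cubic-time algorithm. Both statements follow from a general bound. If the signal at the internal levels is at most $(\log N)^{1+o(1)}$, a range that includes signals sufficient for linkage, then estimating super-communities made of $M=N^{\Omega(1)}$ primitive communities requires degree $M^{1-o(1)}$.

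## 1 Introduction

A hierarchy of communities can be inferred from either end. *Top-down* algorithms first look for the coarsest split of the network and then recurse. *Bottom-up* algorithms first look for the smallest communities and then merge them. Dreveton, Kuroda, Grossglauser and Thiran [DKGT23] asked when the second strategy beats the first. For a fixed tree, they proved guarantees for bottom-up that are better than those known for recursive spectral bi-partitioning. Their explanation is that a merge can use all the edges between two communities at once.

This leaves open whether the advantage is intrinsic. The top split might always be accessible to some direct statistic of the graph that does not climb the tree. A broad class of such statistics is formed by the polynomials of the adjacency matrix. It contains subgraph counts, counts of non-backtracking walks and iterates of the power method. Polynomials of degree $D$ are commonly taken as a proxy for all algorithms running in time $\exp(D/\mathrm{polylog}\,N)$ on natural statistical problems [Wei25, Hypotheses 3.1 and 3.2]. Several conjectured computational thresholds for block models rest on this proxy.

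We prove that bottom-up can beat this entire class, up to nearly linear degree. We work in the *binary tree stochastic block model* (BTSBM) of [LLB+22, DKGT23], with depth of order $\log N$. We measure the signal at a level by the signal-to-noise ratio of the edge count between two of its communities.

Once the primitive communities are known, a signal of order $\log N$ at each internal level suffices for average-linkage, provided the link probabilities between different primitive communities are of the same order (Theorem 1). Our main result, Theorem 2, is a degree lower bound in this regime. If the signals are at most $(\log N)^{1+o(1)}$, then a polynomial needs degree $M^{1-o(1)}$ to correlate with super-communities made of $M=N^{\Omega(1)}$ primitive communities. If they are at most a fixed power of $\log N$, the degree must still be a power of $M$.

For suitable parameters, the top split therefore requires degree $N^{1-\varepsilon}$, although bottom-up finds it in polynomial time (Corollary 1). The low-degree proxy predicts a running time close to that of enumerating all bi-partitions. The closest earlier result that we know of is due to Huang and Mossel [HM25]. It gives degree $N^{c}$, for some $c>0$, for broadcasting on a known tree with $N$ leaves.

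Section 2 defines the model and the two classes of estimators. Section 3 analyzes bottom-up, and Section 4 states the lower bound. Section 5 discusses earlier work and the limits of the result. The proofs are in the appendices.

**Notations.** We write $[N]=\{1,\dots,N\}$, and $A$ is the adjacency matrix of the graph. A *pair* is a two-element subset of $[N]$. For a vector $s$ indexed by pairs and a set $T$ of pairs, $s^T=\prod_{e\in T}s_e$, and $\partial_T$ is the mixed partial derivative in the variables indexed by $T$. The length of the longest common prefix of two binary strings is $|\mathrm{lca}(u,v)|$. Logarithms are natural unless a base is shown. "With high probability" means with probability tending to one as $N\to\infty$.

## 2 Hierarchical Community Detection

### 2.1 Binary Tree Stochastic Block Model

**Definition 1.** In a BTSBM of depth $d$ with link probabilities $p_0,\dots,p_d$, each node $i\in[N]$ receives an independent uniform label $z_i\in\{0,1\}^d$. Given the labels, each pair $\{i,j\}$ is an edge independently with probability $p_{|\mathrm{lca}(z_i,z_j)|}$.

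For a string $u$ of length $r$, the *super-community* $C_u$ at depth $r$ is the set of nodes whose label starts with $u$. These sets form a binary tree $\mathcal T$, whose $K=2^d$ leaves are the *primitive communities*. A super-community at depth $r$ has expected size $n_r=N/2^r$ and contains $K_r=2^{d-r}$ primitive communities. All parameters may depend on $N$.

**Assumption 1.** We have $0<p_0<p_1<\dots<p_d\le 1/2$ and $n_d\ge 24\log N$.

The *signal* at an internal level $r\in[d-1]$ is
$$\gamma_r=\frac{n_r^2\,(p_r-p_{r-1})^2}{p_0}.$$
If $\gamma_r\le\Gamma$ for all $r\in[d-1]$, summing a geometric series gives
$$p_r-p_0\le \frac{2\sqrt{\Gamma p_0}}{n_r}\qquad (0\le r\le d-1).\tag{1}$$
The signals do not involve $p_d$, which governs how visible the primitive communities are.

### 2.2 Agglomerative (*bottom-up*) Algorithms

We use the two-stage scheme of [DKGT23]. A flat clustering algorithm first estimates the primitive communities. *Average-linkage* then repeatedly merges the two current clusters $C,C'$ of largest edge density
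$$\rho(C,C')=\frac{1}{|C|\,|C'|}\sum_{i\in C,\,j\in C'}A_{ij},$$
and returns the tree of merges.

### 2.3 Polynomial Estimators

The split at depth $q\in[d]$ is encoded by
$$x_q=2^{(q-1)/2}\Big(\mathbb 1\{|\mathrm{lca}(z_1,z_2)|\ge q\}-\mathbb 1\{|\mathrm{lca}(z_1,z_2)|=q-1\}\Big),$$
which has mean $0$ and variance $1$. In particular, $x_1=\pm1$ records whether nodes $1$ and $2$ lie on the same side of the top split. By symmetry, the choice of these two nodes is immaterial. Following Schramm and Wein [SW22], we define
$$\mathrm{Corr}_D(x_q)=\sup_{f}\frac{\mathbb E[f(A)\,x_q]}{\sqrt{\mathbb E[f(A)^2]}},$$
where $f$ ranges over the polynomials of degree at most $D$ with $\mathbb E[f(A)^2]>0$. Their coefficients may depend on the parameters of the model. The least mean squared error of such a polynomial is $1-\mathrm{Corr}_D(x_q)^2$, and the constant estimator has error $1$.

## 3 Tree Recovery in Deep Hierarchies

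The first result is a version of [DKGT23, Theorem 1] for growing depth and an exact initial clustering.

**Theorem 1.** *Suppose that Assumption 1 holds and that $n_r^2(p_r-p_{r-1})^2\ge 640\,p_r\log N$ for all $r\in[d-1]$. Then average-linkage, started from the primitive communities, returns $\mathcal T$ with high probability.*

We use two families of parameters. In both, $\eta\in(0,1/2)$ is fixed and
$$p_d=\tfrac12,\qquad p_r-p_{r-1}=\frac{\sqrt{1280\,p_0\log N}}{n_r}\quad\text{for } r\in[d-1].$$
Thus the internal gaps halve at each step towards the root, and $\gamma_r=1280\log N$.

**Example 1 (sparse background).** Let $d=\lfloor(1-\eta)\log_2N\rfloor$ and $p_0=N^{-3\eta/2}$. The flat algorithm puts two nodes in the same cluster if they lie in a common clique of size $\lceil5/\eta\rceil^2$.

**Example 2 (dense graph).** Let $d=\lfloor(1/2-\eta)\log_2N\rfloor$ and $p_0=1/4$. The flat algorithm puts $i$ and $j$ in the same cluster if $\sum_{l\ne i,j}(A_{il}-\frac14)(A_{jl}-\frac14)\ge n_d/64$.

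**Lemma 1.** *In both examples, the hypotheses of Theorem 1 hold for large $N$, and the flat algorithm returns the primitive communities with high probability.*

Theorem 1 and Lemma 1 are proved in Appendix A.

## 4 Polynomial Degree at Intermediate Depths

### 4.1 The Lower Bound

**Theorem 2.** *Fix $\kappa>0$, $\alpha\ge1$ and $\varepsilon\in(0,1)$. Suppose that Assumption 1 holds and that $\max_{r\in[d-1]}\gamma_r\le(\log N)^{\alpha+o(1)}$. Let $q$ be a depth with $K_q\ge N^\kappa$. Then, for large $N$,*
$$\mathrm{Corr}_D(x_q)\le K_q^{-\varepsilon/20}\qquad\text{for all } D\le K_q^{(1-\varepsilon)/(2\alpha-1)} .$$

We prove Theorem 2 in Appendix B, together with a non-asymptotic version. Beyond Assumption 1, it puts no condition on $p_d$. It therefore applies when the primitive communities are easy to find.

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$, there are $c>0$ and two sequences of BTSBMs with the following properties.*

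1. *In the first, bottom-up runs in time $N^{O(1/\varepsilon^2)}$ and, with high probability, exactly recovers the super-communities at every depth. For large $N$, $\mathrm{Corr}_D(x_1)\le N^{-c}$ for all $D\le N^{1-\varepsilon}$.*
2. *In the second, all link probabilities lie in $[1/4,1/2]$, and bottom-up achieves the same in time $O(N^3)$. For large $N$, $\mathrm{Corr}_D(x_1)\le N^{-c}$ for all $D\le N^{1/2-\varepsilon}$.*

*Proof.* Take Examples 1 and 2 with $\eta=\varepsilon/4$. Recovery follows from Lemma 1 and Theorem 1. For the lower bounds, apply Theorem 2 with $q=1$, $\alpha=1$ and $\varepsilon/2$ in place of $\varepsilon$. We have $K_1\ge N^{1-\eta}/4$ in the first case and $K_1\ge N^{1/2-\eta}/4$ in the second. ∎

When $\alpha=1$, Theorem 2 gives a precise sense in which the tree has to be climbed. Consider an arithmetic circuit of any size, made of linear combinations and products of two terms. With $L$ layers of products, it computes a polynomial of degree at most $2^L$. To correlate with the top split, it needs $L\ge(1-o(1))\,d$, which is about one layer per level of the tree.

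### 4.2 Outline of the Proof

Call the first few bits of a label its *color*, and reveal the remaining bits. The revealed bits organize the nodes into nested *cells*, each containing one super-community of every color.

Exchanging two colors inside a cell preserves the law of the labels. It shifts the mean of $A$ by a vector whose squared length, in units of the noise, is $O(\Gamma)$, where $\Gamma=\max_r\gamma_r$. For an arbitrary estimator, this shift costs a factor $e^{O(\Gamma)}$. When linkage succeeds, this factor exceeds the number of colors, and the comparison is useless.

A polynomial pays less. Split the cell into about $\Gamma$ subcells and expand the shift over them. Each term contains color indicators of some nodes. A monomial of degree less than $BD$ has degree at least $D$ in fewer than $B$ subcells. In the other subcells, induction lets us replace the indicator by an operator of very small norm. The cost drops to $\Gamma^{O(B)}$, which is affordable for $B$ of order $\log N/\log\log N$.

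Averaging over the second color then yields an operator of small norm one scale higher. For $\alpha=1$, each round uses $(1+o(1))\log_2\log N$ levels and multiplies the degree by $(\log N)^{1-o(1)}$. This is why the exponent tends to one.

## 5 Discussion

### 5.1 Previous Work on Recovery in Hierarchical Block Models

Li et al. [LLB+22] analyze recursive spectral bi-partitioning on the BTSBM. Cohen-Addad et al. [CKM17] and Dreveton et al. [DKGT23] analyze flat clustering followed by linkage. Theorem 1 is a concentration argument of the same kind as theirs, and the flat algorithms of Section 3 are elementary. The new ingredient is the lower bound, which applies to a whole class of estimators in a regime where recovery is easy.

### 5.2 Previous Work on Low-Degree Polynomials

Low-degree polynomials were brought to community detection by Hopkins and Steurer [HS17]. The framework for estimation is due to Schramm and Wein [SW22]. It has been applied to block models and clustering in [LG24, SoW25, CMSW25, EGV25], in regimes that are believed to be hard.

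Several failures of the low-degree heuristic are known. Lattice algorithms beat it on some noiseless problems [ZSWB22]. For hypothesis testing, counterexamples to versions of the low-degree conjecture are constructed in [HW21, BHJK25, Mao26], and [JV26] exhibits a failure in robust subspace recovery. Corollary 1 concerns estimation. It does not bear on the conjecture for testing against an Erdős–Rényi graph, because our primitive communities are easy to detect.

The closest results concern broadcasting on trees. Koehler and Mossel [KM22] proved a degree lower bound $N^c$ for chains whose second eigenvalue vanishes. Huang and Mossel [HM25] extended it to the whole regime below the Kesten–Stigum bound, where belief propagation can still succeed. There the tree is known and the data form a Markov field on it. Here the tree is hidden, the data form an exchangeable random graph, and the exponent can be arbitrarily close to one.

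We borrow from [HM25] the idea of an induction over scales in which a monomial cannot have large degree in many subtrees. The truncated product (9) is in the spirit of direct product theorems for polynomials [She12]. The new difficulty is that edges join all the subcells, so that the data have no tree-like conditional independence. We handle this with a family of norms indexed by the noise variances.

### 5.3 Top-Down Algorithms and the Scope of the Lower Bound

Theorem 2 covers linear combinations of counts of subgraphs with at most $D$ edges. It also covers the entries of any fixed polynomial of degree at most $D$ in the adjacency matrix or in the unnormalized Laplacian. None of these estimates the first split with nontrivial mean squared error.

The theorem does not cover thresholded polynomials, exact eigenvectors or semidefinite programs. In particular, we do not claim that every implementation of a top-down algorithm fails. We also prove no matching upper bound on the degree.

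## 6 Conclusion

In a deep hierarchy with weak internal levels, each merge supplies the aggregation that makes the next merge possible. Average-linkage performs these steps one after the other at little cost, whereas a polynomial pays for them multiplicatively in its degree. A low-degree lower bound for estimation is therefore not by itself reliable evidence of hardness in a multiscale block model, even at degree $N^{1-\varepsilon}$. It remains open whether degree $K_q^{1+o(1)}$ suffices in our examples, and what the correct exponent is for $\alpha>1$.

## A Proofs for Section 3

By Chernoff's bound and Assumption 1, each primitive community $C$ satisfies
$$\mathbb P(|C|<n_d/2)\le e^{-n_d/8}\le N^{-3},\qquad \mathbb P(|C|>2n_d)\le e^{-n_d/3}\le N^{-8}.\tag{2}$$
In this appendix, we condition on labels for which all these sizes lie in $[n_d/2,2n_d]$.

### A.1 Proof of Theorem 1

Let $r\in[d-1]$, and let $C_u,C_v$ be disjoint super-communities of depth at most $r+1$. There are at least $n_r^2/16$ pairs between them, each with link probability $p_{|\mathrm{lca}(u,v)|}\le p_r$. By Bernstein's inequality,
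$$\big|\rho(C_u,C_v)-p_{|\mathrm{lca}(u,v)|}\big|<\frac{p_r-p_{r-1}}2\tag{3}$$
fails with probability at most $2\exp\big(-n_r^2(p_r-p_{r-1})^2/(160p_r)\big)\le2N^{-4}$. There are $O(N^3)$ triples $(r,u,v)$, so (3) holds for all of them with high probability.

We show by induction that each step merges two siblings of $\mathcal T$. Suppose that the current clusters are super-communities, and let $r+1$ be their largest depth. If $r=0$, only two siblings remain. Otherwise, take a cluster of depth $r+1$. Its sibling is also a current cluster, and by (3) their density exceeds $(p_r+p_{r-1})/2$. Two current clusters that are not siblings have their lowest common ancestor at depth at most $r-1$, so their density is below $(p_r+p_{r-1})/2$. Hence the merged clusters are siblings. ∎

### A.2 Proof of Lemma 1

In both examples, $n_d^2p_0\ge N^{\eta/2}$ for large $N$. By (1), $p_{d-1}=(1+o(1))p_0$. Hence $p_{d-1}<2p_0\le 1/2$ for large $N$, and the hypotheses of Theorem 1 hold.

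*Example 1.* Let $t=\lceil5/\eta\rceil$, and note that $N^\eta\le n_d<2N^\eta$. The probability that some node has $t$ neighbors in a single primitive community other than its own is at most $N^2(8N^{-\eta/2})^t=o(1)$. The probability that $t$ nodes from $t$ different primitive communities form a clique is at most $\big(N(2p_0)^{(t-1)/2}\big)^t=o(1)$. So, with high probability, every clique that meets two primitive communities has fewer than $t^2$ nodes.

A given set of at most $t^2$ nodes of a primitive community has no common neighbor in it with probability at most $\exp(-2^{-t^2}(n_d/2-t^2))$. By a union bound, with high probability all such sets have one. Then every edge inside a primitive community extends to a clique of size $t^2$, and any two of its nodes are joined by a path of two such edges. The clusters, which are the connected components of the relation "lie in a common clique of size $t^2$", are therefore the primitive communities.

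*Example 2.* Let $\xi=p_{d-1}-p_0$, which is $O(\sqrt{\log N}/n_d)$ by (1). If $i$ and $j$ are in the same primitive community, the statistic has mean at least $(n_d/2-2)/16$. Otherwise, its mean is at most $4n_d\xi+N\xi^2=O(\log N)$. It is a sum of independent bounded terms. By Hoeffding's inequality, with high probability it is within $O(\sqrt{N\log N})=o(n_d)$ of its mean for all $i,j$. ∎

## B Proofs for Section 4

### B.1 A General Proposition

**Proposition 1.** *Suppose that Assumption 1 holds and that $\gamma_r\le\Gamma$ for all $r\in[d-1]$, where $\Gamma\ge1$. Let $q\in[d]$, and let $\ell$ be a positive multiple of $4$. Let $w$ be the least nonnegative integer with $2^{13}\Gamma(w+1)^22^{-w}\le\ell/6$, and put*
$$m=14+\lceil\log_2\Gamma\rceil,\qquad B=\Big\lfloor\frac{\ell}{8(m+2)}\Big\rfloor,\qquad R=\Big\lfloor\frac{d-q-5\ell/4-w}{m+w}\Big\rfloor .$$
*If $B\ge1$ and $R\ge0$, then*
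$$\mathrm{Corr}_D(x_q)\le2^{11}\sqrt\Gamma\,2^{-\ell/8}+N^{-3}\qquad\text{for all }D<B^R.$$

*Proof of Theorem 2 from Proposition 1.* Take $\Gamma=(\log N)^{\alpha+o(1)}$ and $\ell=4\lfloor\varepsilon(d-q)/8\rfloor$, so that $\ell=\Theta(\log N)$. With $L=\log_2\log N$, we have
$$m=(\alpha+o(1))L,\qquad w\le(\alpha-1+o(1))L,\qquad\log_2B=(1-o(1))L .$$
Therefore
$$\log_2B^R\ge\big(1-\tfrac{5\varepsilon}{8}-o(1)\big)\frac{d-q}{2\alpha-1},$$
which exceeds $(1-\varepsilon)(d-q)/(2\alpha-1)$ for large $N$. The bound on the correlation is $K_q^{-\varepsilon/16+o(1)}$. ∎

The rest of this appendix proves Proposition 1.

### B.2 Colors, Cells and Swaps

Put $k=q+\ell$, $H=d-k$ and $Q=2^k$. Write $z_i=(\tau_i,\pi_i)$, where the *color* $\tau_i$ consists of the first $k$ bits and the *position* $\pi_i$ of the last $H$ bits. Let $\mathcal G$ be the event that every primitive community has at most $2n_d$ nodes. Until the end of Section B.6, we condition on the positions and on $\mathcal G$.

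A *cell* of height $h\in\{0,\dots,H\}$ is indexed by a string of length $H-h$, and contains the nodes whose position starts with that string. Inclusions between cells refer to the tree of these strings. The cell of height $H$ is $V=[N]$. The height $h(e)$ of a pair $e$ is the least height of a cell containing it. If the two nodes of $e$ have the same color, their link probability is $p_{d-h(e)}$. Otherwise, it is determined by their colors.

The coloring $\tau$ is uniform on the set $\Omega$ of colorings in which each color appears at most $2n_d$ times in each cell of height $0$. The set $\Omega$ is a product over these cells. A *swap* in a cell $a$ exchanges two given colors on the nodes of $a$ and leaves the other nodes unchanged. Each swap is an involution of $\Omega$, so it preserves the law of $\tau$.

Let $v=p_0/20$, and define the normalized mean
$$X_{ij}(\tau)=\frac{p_{|\mathrm{lca}(z_i,z_j)|}-p_0}{\sqrt v}\ \ge 0.$$
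For $\tau\in\Omega$, a node $i$ and $r\le d-1$, at most $n_r$ nodes $j$ satisfy $|\mathrm{lca}(z_i,z_j)|=r$. By (1),
$$\sum_{j:\,|\mathrm{lca}(z_i,z_j)|=r}X_{ij}(\tau)^2\le\frac{80\,\Gamma}{n_r}.\tag{4}$$

We next give each cell a share of the noise variance. For a cell $a$ of height $h$ and a pair $e$ that meets $a$, let
$$u_a(e)=\begin{cases}h(e)-h&\text{if exactly one node of $e$ is in }a,\\ H-h+1&\text{if }e\subseteq a.\end{cases}$$
Set $t^a_e=u_a(e)^{-2}$ for these pairs and $t^a_e=0$ for the others. For a cell $b$, let
$$\bar t^{\,b}=2\sum_{a\subseteq b}t^a .$$
The cells that meet a given pair form three chains, and $u_a(e)$ takes distinct positive values along each chain. Hence every entry of $\bar t^{\,V}$ is at most $6\sum_{u\ge1}u^{-2}<10$.

**Lemma 2.** *Let $g$ be the swap of two distinct colors $c,c'$ in a cell $a$ of height $h$. For $\tau\in\Omega$, let $\delta=X(g\tau)-X(\tau)$ and $W=\{i\in a:\tau_i\in\{c,c'\}\}$.*

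1. *If $\delta_e\neq0$, then exactly one node of $e$ is in $W$.*
2. *For each cell $a'\subseteq a$ of height $h-m'$, we have $\sum_{i\in W\cap a'}\sum_{j\ne i}\delta_{ij}^2/t^a_{ij}\le2^{13}\Gamma2^{-m'}$.*
3. *If the cell $b\supseteq a$ has height $h+w$, then $\sum_{i\in W}\sum_{j\notin b}\delta_{ij}^2/t^a_{ij}\le\ell/6$.*

*Proof.* If no node of $e$ is in $W$, its colors do not change. If both are, then either their colors are equal before and after the swap, or they are $c$ and $c'$ and get exchanged. In all these cases the link probability is unchanged. This proves the first claim.

Fix $i\in W$ and an integer $0\le w'\le H-h$, and consider the nodes $j$ with $\delta_{ij}\ne0$ and $u_a(ij)>w'$. Since $X\ge0$, we have $\delta_{ij}^2\le X_{ij}(\tau)^2+X_{ij}(g\tau)^2$. Fix one of the two colorings $\tau$ and $g\tau$, and sum $X_{ij}^2/t^a_{ij}$ in two parts.

A node $j$ with the same color as $i$ lies outside $a$, by the first claim. By (4), those with $u_a(ij)=u$ contribute at most $80\Gamma u^2/(2^{h+u}n_d)$, where $w'<u\le H-h$.

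For the nodes of another color, we use $u_a(ij)\le u_*:=H-h+1$ and sum (4) over $r<k$. They contribute at most $80\Gamma u_*^2/n_k=160\Gamma u_*^2/(2^{h+u_*}n_d)$.

Adding the two colorings gives
$$\sum_{j:\,u_a(ij)>w'}\frac{\delta_{ij}^2}{t^a_{ij}}\le\frac{320\,\Gamma}{2^hn_d}\sum_{u>w'}u^22^{-u}\le\frac{1920\,\Gamma\,(w'+1)^22^{-w'}}{2^hn_d}.$$
The second claim follows from $w'=0$ and $|W\cap a'|\le4\cdot2^{h-m'}n_d$. The third follows from $w'=w$, the bound $|W|\le4\cdot2^hn_d$ and the definition of $w$. ∎

### B.3 Norms and Local Operators

Let $\Psi$ be a multilinear polynomial in variables $Y=(Y_e)$ indexed by pairs. For a point $Y$ and a vector $s\ge0$ of variances, define the seminorm
$$[\Psi]_{Y,s}^2=\sum_Ts^T\big(\partial_T\Psi(Y)\big)^2 .$$
This is the second moment of $\Psi$ at independent variables with means $Y_e$ and variances $s_e$. It is nondecreasing in $s$. Expanding $(s+t)^T$ gives
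$$\sum_Ut^U[\partial_U\Psi]_{Y,s}^2=[\Psi]^2_{Y,s+t}.\tag{5}$$
Taylor's formula reads $\Psi(\cdot+\delta)=\sum_U\delta^U\partial_U\Psi$. Together with (5) and the Cauchy–Schwarz inequality, it shows that a shift can be paid for by extra variance. Namely, if $t_e>0$ whenever $\delta_e\ne0$, then
$$[\Psi]^2_{Y+\delta,s}\le\exp\Big(\sum_{e:\,\delta_e\neq0}\delta_e^2/t_e\Big)\,[\Psi]^2_{Y,s+t}.\tag{6}$$

Let $\mathcal F$ be the space of functions $\Phi(\tau,Y)$, with $\tau\in\Omega$, that are multilinear in $Y$. We set
$$\|\Phi\|_s^2=\mathbb E_\tau\,[\Phi(\tau,\cdot)]^2_{X(\tau),s}.$$
A scalar in place of $s$ stands for a constant vector. Let $\mathsf I_{i,c}$ be multiplication by $\mathbb 1\{\tau_i=c\}$. For each node $i$,
$$\sum_c\|\mathsf I_{i,c}\Phi\|_s^2=\|\Phi\|_s^2.\tag{7}$$

Fix a cell $b$. Since $\Omega$ is a product, $\mathcal F$ is the tensor product of two spaces: the functions of $(\tau_i)_{i\in b}$ and $(Y_e)_{e\subseteq b}$, and the functions of all other variables. A linear operator on $\mathcal F$ is *local to $b$* if it acts only on the first factor. Operators local to disjoint cells commute.

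A function $\Phi\in\mathcal F$ is *$(b,D)$-simple* if it does not depend on $(\tau_i)_{i\in b}$ and has degree less than $D$ in $(Y_e)_{e\subseteq b}$. Put $\beta=2^{-\ell/4}\le1/2$.

**Definition 2.** Property $\mathcal P(h,D)$ holds if, for every cell $b$ of height $h$, node $i\in b$ and color $c$, there is an operator $\mathsf L_{b,i,c}$ local to $b$ such that

- $\mathsf L_{b,i,c}\Phi=\mathsf I_{i,c}\Phi$ for all $(b,D)$-simple $\Phi$;
- $\|\mathsf L_{b,i,c}\Phi\|_s\le\beta\,\|\Phi\|_{s+\bar t^{\,b}}$ for all $\Phi\in\mathcal F$ and all $s\ge0$.

Note that $\mathcal P(h,D)$ implies $\mathcal P(h',D)$ for $h\le h'\le H$. Indeed, one can use the operator of the cell of height $h$ that contains $i$.

### B.4 Imitating a Shift

**Lemma 3.** *Let $a\subseteq b$ be cells, with $a$ of height $h$. Suppose that $\mathcal P(h-m',D)$ holds for some $m'\le h$ such that $\lambda:=2^{14}\Gamma2^{-m'}\le1$. Let $B'\ge1$ be an integer, and put*
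$$\theta=\sqrt{2\lambda},\qquad\Lambda=(1+\theta)\,\big(1+2^{m'+1}\theta\big)^{B'-1}\exp\big(2^{m'+1}\beta\theta\big).$$
*Let $o\in a$, and let $g$ be a swap in $a$. Let $\delta^{\rm in}(\tau)$ equal $X(g\tau)-X(\tau)$ on the pairs contained in $b$, and $0$ on the other pairs. Then there is an operator $\mathsf S$ that is local to $b$, commutes with every $\mathsf I_{o,c}$, and satisfies*

1. *$(\mathsf S\Phi)(\tau,Y)=\Phi(\tau,Y+\delta^{\rm in}(\tau))$ for all $(b,B'D)$-simple $\Phi$;*
2. *$\|\mathsf S\Phi-\Phi\|_s\le(\Lambda-1)\,\|\Phi\|_{s+\bar t^{\,a}-t^a}$ for all $\Phi\in\mathcal F$ and $s\ge0$.*

*Proof.* Let $c,c'$ be the swapped colors. If $c=c'$, take the identity. Assume now that $c\ne c'$. We call the $2^{m'}$ cells of height $h-m'$ in $a$ its *subcells*. They are proper, since $m'\ge14$.

**Construction.** An *oriented set* $\vec U$ is a set $U$ of pairs contained in $b$, together with a choice, in each pair, of a node of $a$ called its *tail*. For a pair $\{i,j\}$ with tail $i$, put
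$$\delta_{(i,j)}(\tau)=\delta^{\rm in}_{ij}(\tau)\,\mathbb 1\{\tau_i\in\{c,c'\}\},$$
and let $\delta^{\vec U}(\tau)$ be the product of these quantities over $\vec U$. By Lemma 2(1), $\delta^{\rm in}_e$ is the sum of these quantities over the possible tails of $e$. Taylor's formula therefore becomes
$$\Phi(\tau,Y+\delta^{\rm in}(\tau))=\sum_{\vec U}\delta^{\vec U}(\tau)\,\partial_U\Phi(\tau,Y).\tag{8}$$

Let $Z(\vec U)$ be the set of subcells that contain a tail of $\vec U$. For a set $Z$ of subcells, let $Z^\circ$ be $Z$ without the subcell containing $o$. Fix $\vec U$ and write $Z=Z(\vec U)$. For each $y\in Z^\circ$, let $i_y$ be the smallest tail in $y$, and put
$$\mathsf I_y=\mathsf I_{i_y,c}+\mathsf I_{i_y,c'},\qquad\mathsf L_y=\mathsf L_{y,i_y,c}+\mathsf L_{y,i_y,c'} .$$
Define
$$\mathsf M_{\vec U}=\sum_{J\subseteq Z^\circ,\ |J|<B'}\ \prod_{y\in J}(\mathsf I_y-\mathsf L_y)\prod_{y\in Z^\circ\setminus J}\mathsf L_y,\qquad\mathsf S=\sum_{\vec U}\delta^{\vec U}\,\mathsf M_{\vec U}\,\partial_U .\tag{9}$$
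Every factor in $\mathsf S$ is local to $b$. Every factor also commutes with multiplication by a function of $\tau_o$, because no $y\in Z^\circ$ contains $o$. The term $\vec U=\emptyset$ is the identity.

**Proof of the first claim.** Without the restriction $|J|<B'$, the first sum in (9) would equal $\prod_{y\in Z^\circ}\mathsf I_y$. We show that the omitted terms vanish on $\partial_U\Phi$ when $\Phi$ is $(b,B'D)$-simple.

In that case, $\partial_U\Phi$ is a sum of terms $\varphi(\tau)Y^T$, where $\varphi$ does not depend on the colors in $b$, and fewer than $B'D$ pairs of $T$ are contained in $b$. If $|J|\ge B'$, then some $y\in J$ contains fewer than $D$ pairs of $T$. The term is then $(y,D)$-simple, so $\mathsf I_y-\mathsf L_y$ annihilates it. This operator commutes with the other factors of the product.

Hence $\mathsf M_{\vec U}\partial_U\Phi=\prod_{y}\mathsf I_y\,\partial_U\Phi$. The function $\delta^{\vec U}$ already contains these indicators, so the claim follows from (8).

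**Proof of the second claim.** By $\mathcal P(h-m',D)$ and $1+2\beta\le2$,
$$\|\mathsf L_y\Phi\|_s\le2\beta\|\Phi\|_{s+\bar t^{\,y}},\qquad\|(\mathsf I_y-\mathsf L_y)\Phi\|_s\le2\|\Phi\|_{s+\bar t^{\,y}} .$$
We apply these bounds one factor at a time. Since $\sum_y\bar t^{\,y}\le\bar t^{\,a}-2t^a$, we obtain
$$\|\mathsf M_{\vec U}\Phi\|_s\le\mu(Z^\circ)\,\|\Phi\|_{s+\bar t^{\,a}-2t^a},\qquad\mu(Z^\circ)=\sum_{J\subseteq Z^\circ,\ |J|<B'}2^{|J|}(2\beta)^{|Z^\circ|-|J|}.\tag{10}$$

Fix a set $Z$ of subcells, and let $\mathsf S_Z$ be the part of $\mathsf S$ with $Z(\vec U)=Z$. Group the pairs of $\vec U$ by the subcell of their tail. For every $\tau\in\Omega$, Lemma 2(2) gives
$$\sum_{\vec U:\,Z(\vec U)=Z}\frac{\delta^{\vec U}(\tau)^2}{(t^a/2)^U}\le\prod_{y\in Z}\Big(\exp\Big(\sum_{i\in y}\sum_{j\ne i}\frac{2\,\delta_{(i,j)}(\tau)^2}{t^a_{ij}}\Big)-1\Big)\le(e^\lambda-1)^{|Z|}\le\theta^{2|Z|}.$$
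We apply the Cauchy–Schwarz inequality for each $\tau$, and then (10):
$$\|\mathsf S_Z\Phi\|_s^2\le\theta^{2|Z|}\sum_{\vec U:\,Z(\vec U)=Z}(t^a/2)^U\|\mathsf M_{\vec U}\partial_U\Phi\|_s^2\le\theta^{2|Z|}\mu(Z^\circ)^2\sum_U(t^a)^U\|\partial_U\Phi\|^2_{s+\bar t^{\,a}-2t^a}.$$
The last step uses that $U$ has at most $2^{|U|}$ orientations. By (5), the last sum equals $\|\Phi\|^2_{s+\bar t^{\,a}-t^a}$.

It remains to sum over $Z$. With $J$ ranging over sets of subcells,
$$\sum_Z\theta^{|Z|}\mu(Z^\circ)\le(1+\theta)\,(1+2\beta\theta)^{2^{m'}}\sum_{|J|<B'}(2\theta)^{|J|}\le\Lambda .$$
The set $Z=\emptyset$ contributes $1$ to this sum, and $\mathsf S_\emptyset$ is the identity. The triangle inequality over $Z\neq\emptyset$ concludes the proof. ∎

### B.5 Climbing the Tree

**Lemma 4.** *Property $\mathcal P(w+j(m+w),B^j)$ holds for $0\le j\le R$.*

*Proof.* We use induction on $j$. Let $b$ be a cell of height $w+j(m+w)$, let $i\in b$, and let $c$ be a color. Let $a$ be the cell of height $j(m+w)$ that contains $i$. For each color $c'$, let $g_{c'}$ be the swap of $c$ and $c'$ in $a$. Write
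$$X(g_{c'}\tau)-X(\tau)=\delta^{\rm in}_{c'}(\tau)+\delta^{\rm out}_{c'}(\tau),$$
where the first vector is supported on the pairs contained in $b$ and the second on the other pairs.

We first find operators $\mathsf S_{c'}$, local to $b$ and commuting with $\mathsf I_{i,c'}$, that shift every $(b,B^j)$-simple function by $\delta^{\rm in}_{c'}$ and satisfy
$$\|\mathsf S_{c'}\Phi\|_s\le2^{\ell/8}\,\|\Phi\|_{s+\bar t^{\,a}-t^a}\qquad\text{for all }\Phi\in\mathcal F,\ s\ge0 .\tag{11}$$
For $j=0$ the identity works, because a $(b,1)$-simple function does not depend on $(Y_e)_{e\subseteq b}$.

For $j\ge1$, apply Lemma 3 with $m'=m$, $D=B^{j-1}$, $B'=B$ and $o=i$. Its hypothesis is the induction hypothesis, because $j(m+w)-m=w+(j-1)(m+w)$. We have $\lambda\le1$ and $\theta\le\sqrt2$. Since $B\ge1$, we also have $m\le\ell/8$, and so $2^m\beta\le1$. Therefore
$$\Lambda\le(1+\sqrt2)\,e^{2\sqrt2}\,2^{(m+2)(B-1)}\le2^{(m+2)B}\le2^{\ell/8},$$
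which gives (11).

Now define
$$(\mathsf L\Phi)(\tau,Y)=\mathbb 1\{\tau_i=c\}\,\frac1Q\sum_{c'}(\mathsf S_{c'}\Phi)\big(g_{c'}\tau,\ Y-\delta^{\rm in}_{c'}(g_{c'}\tau)\big).$$
This operator is local to $b$, because $\delta^{\rm in}_{c'}$ depends only on the colors in $b$. If $\Phi$ is $(b,B^j)$-simple, each summand equals $\Phi(g_{c'}\tau,Y)=\Phi(\tau,Y)$. Hence $\mathsf L\Phi=\mathsf I_{i,c}\Phi$.

To bound the norm, let $\Phi\in\mathcal F$ be arbitrary. In the summand $c'$, change variables to $\tau'=g_{c'}\tau$, which is uniform on $\Omega$. The condition $\tau_i=c$ becomes $\tau'_i=c'$, and
$$X(\tau)-\delta^{\rm in}_{c'}(\tau')=X(\tau')+\delta^{\rm out}_{c'}(\tau').$$
By Jensen's inequality, followed by (6) and Lemma 2(3),
$$\|\mathsf L\Phi\|_s^2\le\frac1Q\sum_{c'}\mathbb E_{\tau'}\,\mathbb 1\{\tau'_i=c'\}\,\big[(\mathsf S_{c'}\Phi)(\tau',\cdot)\big]^2_{X(\tau')+\delta^{\rm out}_{c'}(\tau'),\,s}\le\frac{e^{\ell/6}}Q\sum_{c'}\|\mathsf I_{i,c'}\mathsf S_{c'}\Phi\|^2_{s+t^a}.$$
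We commute $\mathsf I_{i,c'}$ with $\mathsf S_{c'}$, and then use (11) and (7):
$$\|\mathsf L\Phi\|_s^2\le\frac{e^{\ell/6}\,2^{\ell/4}}Q\sum_{c'}\|\mathsf I_{i,c'}\Phi\|^2_{s+\bar t^{\,a}}=\frac{e^{\ell/6}\,2^{\ell/4}}Q\,\|\Phi\|^2_{s+\bar t^{\,a}} .$$
Since $e^{\ell/6}\le2^{\ell/4}$, $Q\ge2^\ell$ and $\bar t^{\,a}\le\bar t^{\,b}$, the right side is at most $\beta^2\|\Phi\|^2_{s+\bar t^{\,b}}$. ∎

### B.6 Proof of Proposition 1

Let $\theta=(2^{15}\Gamma2^{-\ell/4})^{1/2}$. We may assume that $\theta\le1/3$, since otherwise the claimed bound exceeds $1$.

Let $f$ have degree less than $B^R$. As the entries of $A$ are binary, we may take $f$ multilinear. Put $F(Y)=f(p_0\mathbf 1+\sqrt v\,Y)$, which is a $(V,B^R)$-simple function. Given the labels, the entries of $A$ are independent, with variances at least $p_0/2=10v$. Hence
$$\mathbb E[f(A)\mid z]=F(X(\tau)),\qquad\|F\|_{10}^2\le\mathbb E[f(A)^2\mid\pi,\mathcal G].\tag{12}$$

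**Exchanging two colors everywhere barely changes the mean of $f$.** By Lemma 4 and the definition of $R$, property $\mathcal P(H-\ell/4,B^R)$ holds. For colors $c,c'$, let $g_{c,c'}$ be their swap in $V$. Apply Lemma 3 to this swap with $a=b=V$, $m'=\ell/4$, $B'=1$ and $o=1$, and call the resulting operator $\mathsf S_{c,c'}$. Its parameter $\theta$ is the one above, and
$$\Lambda=(1+\theta)e^{2\theta}\le e^{3\theta}\le1+6\theta .$$

Let $c$ be a uniform color independent of $\tau$, and put $\tau^*=g_{c,\tau_1}\tau$. The map $(\tau,c)\mapsto(\tau^*,\tau_1)$ is an involution, so $\tau^*$ is uniform on $\Omega$. By both claims of Lemma 3, the commutation of $\mathsf S_{c,c'}$ with $\mathsf I_{1,c'}$, and (7),
$$\mathbb E\big(F(X(\tau^*))-F(X(\tau))\big)^2=\frac1Q\sum_{c,c'}\big\|\mathsf I_{1,c'}(\mathsf S_{c,c'}F-F)\big\|_0^2\le\frac{(6\theta)^2}Q\sum_{c,c'}\|\mathsf I_{1,c'}F\|_{10}^2=(6\theta)^2\|F\|_{10}^2.\tag{13}$$

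**The same exchange randomizes the target.** Since $k\ge q$, we can write $x_q=\chi(\tau_1,\tau_2)$. Here $|\chi|\le2^{(q-1)/2}$, and $\chi(\cdot,c'')$ sums to zero for every color $c''$. We always have $\tau_1^*=c$. If $\tau_1\ne\tau_2$, then also $\tau_2^*=\tau_2$ unless $c=\tau_2$. Therefore
$$\big|\mathbb E[\chi(\tau^*_1,\tau^*_2)\mid\tau]\big|\le\zeta:=2^{(q-1)/2}\Big(\frac2Q+\mathbb 1\{\tau_1=\tau_2\}\Big).\tag{14}$$

**Conclusion.** We have
$$\mathbb E[f(A)x_q\mid\pi,\mathcal G]=\mathbb E\big[\chi(\tau_1^*,\tau_2^*)\,F(X(\tau^*))\big].$$
Replace $F(X(\tau^*))$ by $F(X(\tau))$, and bound the error by (13) and the Cauchy–Schwarz inequality. With (12) and (14), this gives
$$\big|\mathbb E[f(A)x_q\mid\pi,\mathcal G]\big|\le\mathbb E\big[\zeta\,|f(A)|\ \big|\ \pi,\mathcal G\big]+6\theta\sqrt{\mathbb E[x_q^2\mid\pi,\mathcal G]\ \mathbb E[f(A)^2\mid\pi,\mathcal G]} .$$

We now remove the conditioning. Under the law of the model, $\mathbb P(\tau_1=\tau_2)=1/Q$, so $(\mathbb E\zeta^2)^{1/2}\le3\cdot2^{-\ell/2}$. By (2), $\mathbb E[x_q^2\mathbb 1_{\mathcal G^c}]\le K^2N^{-8}\le N^{-6}$. Multiply the last display by $\mathbb P(\mathcal G\mid\pi)$, average over $\pi$, and add the contribution of $\mathcal G^c$. The Cauchy–Schwarz inequality, applied to each of the three terms, yields
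$$|\mathbb E[f(A)x_q]|\le\big(3\cdot2^{-\ell/2}+6\theta+N^{-3}\big)\sqrt{\mathbb E[f(A)^2]} .$$
Finally, $3\cdot2^{-\ell/2}+6\theta\le2^{11}\sqrt\Gamma\,2^{-\ell/8}$. ∎
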